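# The Price of LTLf Adaptive Synthesis for Multi-Tier Goals under Nested Environment Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adaptive synthesis for a multi-tier goal of $n$ LTLf objectives when the agent has $m$ nested models of its environment. For one model, De Giacomo, Parretti, and Zhu select among quadratically many precomputed strategies by looking at the current game state, and they expect this approach to extend to several models. We determine how far it extends. Suppose we ask only that, after every history, no other strategy guarantees at least as much in every model and more in one. Then the worst-case number of memory states needed on top of the game state is exactly the central coefficient of the Gaussian binomial $\binom{m+n}{m}_z$. This number is 1 if $m=1$ or $n=1$, is $\Theta(n^{m-1})$ for fixed $m$, and is $4^{n-O(\log n)}$ for $m=n$. It is attained by reachability goals in a domain with $O(m^2n^2)$ states. If the strategy must also exploit cooperation in every model, synthesis is hard already for reachability goals in explicitly given domains. With a finite horizon, adaptive strategies exist, but computing their first move is NP-hard. Without it, deciding their existence is PSPACE-complete. This takes polynomial time for fixed $m$, but under the Exponential Time Hypothesis the degree cannot be $o(m)$.

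## 1 Introduction

An agent that plans in a nondeterministic domain is usually given one goal and one model of its environment. Both are hard to get right. An ambitious goal may be impossible to enforce, and a model that includes every conceivable failure may leave nothing to enforce at all. Work in planning and reactive synthesis has therefore replaced each of them with a hierarchy.

On the side of goals, De Giacomo, Parretti, and Zhu (2025), henceforth DPZ, consider *multi-tier goals*, i.e., chains of $n$ increasingly demanding LTLf objectives. After every history, their *adaptive strategies* (*i*) enforce the highest enforceable objective, and (*ii*) leave room for higher ones in case the environment cooperates. Their technique solves $O(n^2)$ games in advance and selects one of the solutions from the current game state.

On the side of models, D'Ippolito et al. (2014) and Ciolek et al. (2020) consider increasingly nondeterministic environment models, each with a goal fixed by the designer. Aminof et al. (2021) study best-effort synthesis for a single goal under a chain of models. For LTLf, Aminof et al. (2024) solve this problem with a number of games linear in the number of models.

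Thus, each hierarchy has been handled with a small overhead. DPZ conclude by proposing to combine the two, so that the agent settles for lower tiers in more nondeterministic models, and they expect their approach to carry over. In this paper we examine that proposal for a chain of $m$ models. A strategy now guarantees one tier in each model, and there may be no best vector of tiers. Hence we read (*i*) as asking only that this vector be maximal after every history.

Our main contribution is the exact amount of memory that this requirement costs (Theorem 2). Beyond the domain state, the states of all goal automata, and the set of models not yet refuted, a strategy needs in the worst case exactly $W(m,n)$ memory states. Here $W(m,n)$ is the number of partitions of $\lfloor mn/2\rfloor$ into at most $m$ parts of size at most $n$. We have $W(1,n)=W(m,1)=1$, so with a single hierarchy the game state suffices for (*i*). But selection by game state fails already for $m=n=2$, and $W(n,n)$ is exponential. The lower bound uses plain reachability goals in a domain of polynomial size, so it does not come from large automata. We also find the exact memory needed when a loss of $d$ tiers is tolerated (Corollary 1).

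An agent can still meet requirement (*i*) by storing $O(m+n)$ bits and solving new games during execution (Algorithm 1). Our second contribution shows that requirement (*ii*) is computationally hard however the strategy is represented. For reachability goals in explicit domains, computing the first move is NP-hard under a finite horizon (Theorem 3), and deciding existence is PSPACE-complete in general (Theorem 4). For both problems we give algorithms whose exponents are optimal, up to constant factors, under the Exponential Time Hypothesis (ETH).

The closest memory bounds are those of Fijalkow and Horn (2010) for generalized reachability and of Colcombet, Fijalkow, and Horn (2014) for safety objectives. Our upper bound borrows their idea of indexing memory by an antichain. Storing a promised vector of values is also familiar from multi-objective games (Chen et al. 2013). In the first two works, memory is needed to satisfy a fixed objective. Here every fixed vector of guarantees that can be met needs no memory, and the whole cost comes from adapting. For several LTLf objectives, Weinhuber et al. (2026) compute the maximal realizable sets, and Cao et al. (2026) also maximize a single numerical value after every history. Krishna, Mallik, and Suman (2026) precompute a GR(1) strategy for each subset of assumptions. We know of no earlier lower bounds for adaptation over both hierarchies.

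## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and, throughout, $k=\min(m,n)$. Vectors are compared coordinatewise, and "maximal" refers to this order.

**LTLf and Multi-Tier Goals.** Every LTLf formula can be translated into a DFA that accepts the finite traces satisfying it (De Giacomo and Vardi 2013). A *multi-tier goal* is a sequence $\langle\varphi_1,\dots,\varphi_n\rangle$ of LTLf objectives such that every trace of the domain that satisfies $\varphi_{i+1}$ also satisfies $\varphi_i$. For a finite trace $\pi$, $\mathrm{tier}(\pi)$ is the number of objectives it satisfies. As in DPZ, the agent must stop in order to satisfy an objective, so infinite traces have tier 0. In a *reachability goal*, every state has a *rank* in $\{0,\dots,n\}$ and $\varphi_i=\Diamond(\mathit{rank}\ge i)$.

**Games.** Reachability, safety, and Büchi games on finite graphs can be solved in polynomial time, and the winner has a positional winning strategy (Grädel, Thomas, and Wilke 2002).

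**Young's Lattice.** Let $L$ be the set of integer vectors $p$ with $n\ge p_1\ge\dots\ge p_m\ge0$, and let $|p|=\sum_jp_j$. Then $|L|=\binom{m+n}{m}\le(m+n)^k$. We define
$$W(m,n)=\#\{p\in L:\ |p|=\lfloor mn/2\rfloor\},$$
which is the central coefficient of $\binom{m+n}{m}_z$.

**Theorem 1** (Stanley 1980). *The largest antichain in $L$ has $W(m,n)$ elements.*

The vectors with a given sum form an antichain, so $|L|/(mn+1)\le W(m,n)\le(n+1)^{m-1}$. Together with $W(m,n)\le|L|$, this gives the estimates in the abstract.

An *increment* of $p$ is a vector of $L$ obtained by adding 1 to one coordinate. A vector has at most $k$ increments. If $p'\in L$ is strictly above $p$, then raising the first coordinate in which they differ gives an increment of $p$ that is at most $p'$. Hence, in a downward closed subset of $L$, repeated increments lead to a maximal element.

**Hardness.** Evaluating quantified Boolean formulas in prenex CNF is PSPACE-complete (Stockmeyer and Meyer 1973). Under ETH, 3-SAT with $q$ clauses cannot be solved in time $2^{o(q)}$ (Impagliazzo, Paturi, and Zane 2001), and $r$-Clique on $N$ vertices cannot be solved in time $f(r)N^{o(r)}$ for any computable $f$ (Chen et al. 2006).

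## 3 Multi-Tier Domains

We use the totally ordered case of the domains of Ciolek et al. (2020), without fairness assumptions. Environment reactions are identified with the states they produce.

**Definition 1** (Multi-Tier Domain). A *multi-tier domain* $\mathcal P$ has a finite set $S$ of states labeled with fluents, an initial state $s_0$, and a nonempty finite set of actions in each state. For every state $s$ and action $a$ of $s$, it has sets of *outcomes*
$$\emptyset\ne\Delta_1(s,a)\subseteq\dots\subseteq\Delta_m(s,a)\subseteq S.$$
*Model $j$* is the nondeterministic domain with outcomes $\Delta_j$.

A *step* is a triple $(s,a,s')$ with $s'\in\Delta_m(s,a)$. Its *level* is the least $j$ with $s'\in\Delta_j(s,a)$. A *trace* is a sequence of consecutive steps from $s_0$, and a *history* is a finite trace. The level $\mathrm{lev}(\pi)$ of a trace is the largest level of its steps, or 1 if it has none. Thus a history $h$ has refuted exactly the models below $\mathrm{lev}(h)$.

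A *sink* is a state with a single action, whose only outcome is the state itself. The domain has a *finite horizon* if its only cycles are the loops of sinks. In complexity statements, the domain and the ranks are listed explicitly, and $\|\mathcal P\|\ge m+n$ is the size of this input.

A *strategy* maps each history to a *move*, i.e., an available action or $\bot$ (stop). A *play of $\sigma$ from $h$* is a trace that extends $h$, follows $\sigma$ from $h$ on, and either is infinite or ends where $\sigma$ stops. We denote by $\mathcal H(\sigma)$ the set of finite prefixes of the plays of $\sigma$ from $s_0$.

The *position* of a history consists of its last state, the states of the $n$ goal DFAs, and its level. The position determines the possible continuations, as well as their tiers and levels. Let $X$ be the set of positions. For a reachability goal, $|X|\le|S|(n+1)m$.

**Definition 2** (Modes). A strategy *has $M$ modes* if it is implemented by a transducer with $M$ internal states, called modes. The move depends on the current mode and position. The next mode depends on these and on the next position.

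The selection rule of DPZ reads only the position, so it has one mode. More generally, consider an executor that switches among $M$ precomputed positional strategies, deciding from the position and the strategy in use. Such an executor has $M$ modes.

## 4 LTLf Adaptive Synthesis in Multi-Tier Domains

We first extend the maximally winning and maximally winning-pending objectives of DPZ to several models.

**Definition 3** (Guarantee and Hope). The *guarantee* $g_j(\sigma,h)$ is the least tier of a play of $\sigma$ from $h$ of level at most $j$. The *hope* $c_j(\sigma,h)$ is the greatest such tier. If $h$ has refuted model $j$, there are no such plays, and we set $g_j=n$ and $c_j=0$.

The vector $g(\sigma,h)$ belongs to $L$, and $c(\sigma,h)$ is nondecreasing. For $p\in L$, we say that $\sigma$ *keeps $p$ from $h$* if $g(\sigma,h)\ge p$. Since $p$ is nonincreasing, this is equivalent to
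$$\mathrm{tier}(\pi)\ge p_{\mathrm{lev}(\pi)}\quad\text{for every play $\pi$ of $\sigma$ from $h$.}\tag{1}$$
If $h'$ extends $h$ according to $\sigma$, then every play from $h'$ is a play from $h$. Hence
$$g(\sigma,h')\ge g(\sigma,h).\tag{2}$$

Let $D(h)$ be the downward closed set of vectors that some strategy keeps from $h$, and let $\mathrm{Max}(h)$ be the set of its maximal elements. A strategy that keeps $p\in\mathrm{Max}(h)$ has guarantee exactly $p$. Among the strategies $\tau$ that keep this $p$ from $h$, consider those with maximal hope $c(\tau,h)$. We denote by $\mathrm{Best}(h,p)$ the nonempty set of their moves $\tau(h)$. These sets depend on $h$ only through its position $x$, so we also write $D(x)$, $\mathrm{Max}(x)$, and $\mathrm{Best}(x,p)$.

**Definition 4** (Adaptive Strategy). A strategy $\sigma$ is *guarantee-adaptive* if $g(\sigma,h)\in\mathrm{Max}(h)$ for every $h\in\mathcal H(\sigma)$. It is *adaptive* if, in addition, $\sigma(h)\in\mathrm{Best}(h,g(\sigma,h))$ for every $h\in\mathcal H(\sigma)$.

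Guarantee-adaptivity says that the set of pairs $(j,i)$ such that $\sigma$ enforces $\varphi_i$ in model $j$ is always maximal under inclusion. It corresponds to Properties 1 and 3 of DPZ, and the second condition corresponds to their Property 2.

For $m=1$, Definition 4 is DPZ's Definition 4, provided that the witness strategy in their first item is required to be winning, as it is in their Definition 3. Our lower bounds hold with the same proofs if this requirement is dropped, i.e., if hope is maximized over all strategies.

We can now state our results. The upper bounds are proved in Section 7 and the lower bounds in Section 8.

**Theorem 2.** *Let $m,n\ge1$.*

1. *For every domain with $m$ models and every LTLf goal with $n$ tiers, there is a guarantee-adaptive strategy with $W(m,n)$ modes. If an adaptive strategy exists, then there is one with $W(m,n)$ modes.*
2. *There is a finite-horizon domain with $m$ models and $O(m^2n^2)$ states, and a reachability goal with $n$ tiers, for which every guarantee-adaptive strategy needs at least $W(m,n)$ modes.*

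**Theorem 3.** *In finite-horizon domains, adaptive strategies always exist. For reachability goals in such domains:*

1. *Each move of some adaptive strategy can be computed in time $2^{O(k)}\|\mathcal P\|^{O(1)}$, and in polynomial time with an NP oracle.*
2. *Computing the first move of an adaptive strategy is NP-hard. Under ETH it cannot be done in time $2^{o(k)}\|\mathcal P\|^{O(1)}$.*

**Theorem 4.** *For reachability goals in arbitrary multi-tier domains:*

1. *The existence of an adaptive strategy can be decided in polynomial space, and in time $(m+n)^{O(k)}\|\mathcal P\|^{O(1)}$.*
2. *This problem is PSPACE-hard. Under ETH it cannot be solved in time $f(m)\|\mathcal P\|^{o(m)}$ for any computable $f$. Computing the first move is PSPACE-hard even when an adaptive strategy is known to exist.*

## 5 Illustration Example

A robot should clean an office (tier 1) and preferably also a lab (tier 2). Gates never jam in model 1, but they may jam in model 2. A jam leaves the robot with tier 0.

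At a junction, the robot can take the *safe* route to the office, with guarantee $(1,1)$. It can also take the *bold* route through a gate and clean both rooms, with guarantee $(2,0)$. Neither route is best in both models, so we cannot ask for a strategy that is adaptive in each model separately.

The building manager first sends the robot into one of two corridors, both leading to the junction.

- In the east corridor, the manager may divert the robot to the office, ending its job with tier 1. Here, planning the safe route guarantees $(1,1)$, while planning the bold route guarantees only $(1,0)$.
- The west corridor has a gate of its own. Here, planning the bold route guarantees $(2,0)$, while planning the safe route guarantees only $(1,0)$.

Thus a guarantee-adaptive strategy takes the safe route after the east corridor and the bold route after the west one. The position at the junction is the same in both cases, so the strategy needs $2=W(2,2)$ modes.

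## 6 Building Blocks

For a fixed vector of tiers, synthesis reduces to a single game that tracks the level, as in the compilation of Ciolek et al. (2020). For $p\in L$, let
$$T_p=\{x\in X:\ \mathrm{tier}(x)\ge p_{\mathrm{lev}(x)}\}.$$
Let $\mathrm{Win}_p$ be the set of positions from which the agent can force a visit to $T_p$ in model $m$. Let $\kappa_p$ be a positional strategy that does so from all of $\mathrm{Win}_p$ and stops on reaching $T_p$.

**Lemma 1.** *We have $p\in D(x)$ iff $x\in\mathrm{Win}_p$.*

*Proof.* By (1), $\kappa_p$ keeps $p$ from $\mathrm{Win}_p$. Conversely, suppose that $\sigma$ keeps $p$. Its finite plays end in $T_p$. Each of its infinite plays $\pi$ has $p_{\mathrm{lev}(\pi)}=0$, so it is in $T_p$ once its level has stabilized. ∎

This game involves only the DFAs of the objectives $\varphi_{p_j}$, of which there are at most $k$.

Our lower bounds use two special kinds of states.

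- The *exit* $\langle j,i\rangle$ is a sink of rank $i$. Every step into it from another state has level $j$.
- For $n\ge2$, the *trap* $Z$ has rank $n-1$ and one action, with outcomes $Z$ and $\langle1,n\rangle$.

All other states are called *inner* and have rank 0, and all other steps have level 1. In such a domain the last state of a history determines its position, so we write $D(s)$ and $\mathrm{Max}(s)$.

**Lemma 2.** *For an exit, $D(\langle j,i\rangle)=\{p\in L:p_j\le i\}$. For an inner state $s$,*
$$D(s)=\bigcup_a\ \bigcap_{s'\in\Delta_m(s,a)}D(s').$$
*A strategy that keeps $p\ne0$ from $s$ plays an action $a$ whose intersection contains $p$.*

*Proof.* From $\langle j,i\rangle$, all plays have level $j$ and tier at most $i$, and stopping gives tier $i$. At an inner state, stopping keeps only the zero vector, which belongs to every $D(s')$. By (1), a strategy that plays $a$ keeps $p$ iff it keeps $p$ after each outcome of $a$. These continuations can be chosen independently. ∎

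**Lemma 3.** *We have $D(Z)=\{p\in L:p_1\le n-1\}$. If $\sigma$ is adaptive, then no history of $\mathcal H(\sigma)$ ends in $Z$.*

*Proof.* Every strategy has a play from $Z$ that never leaves $Z$, so $p_1\le n-1$ is necessary. Stopping keeps $(n-1,\dots,n-1)$, which is thus the only maximal vector. Acting once and then stopping also keeps it, and has strictly greater hope. Hence an adaptive strategy never stops in $Z$. If it reached $Z$, it would have an infinite play of level 1, contradicting its guarantee $n-1\ge1$. ∎

This obstruction is essentially Example 9 of Brenguier et al. (2016), who note that their closely related *worst-case cooperative optimal* strategies need not exist. It applies already for $m=1$, so the existence theorem of DPZ needs a further hypothesis, such as a finite horizon. This is why Theorem 4 concerns a decision problem.

**Lemma 4.** *For a reachability goal and $p\in\mathrm{Max}(x)$, one element of $\mathrm{Best}(x,p)$ can be computed in time $2^{O(k)}\|\mathcal P\|^{O(1)}$, and in polynomial time with an NP oracle. The whole set can be computed in time $(m+n)^{O(k)}\|\mathcal P\|^{O(1)}$, and in polynomial space.*

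*Proof.* Let $c\in\{0,\dots,n\}^m$ be nondecreasing. Call $c$ *feasible with move $a$* if some strategy starts with $a$ at $x$, keeps $p$, and has hope at least $c$. We first show how to test this.

Put $c_0=0$ and $R=\{j:c_j>c_{j-1}\}$, so that $|R|\le k$. A play *serves* $j\in R$ if it has level at most $j$ and tier at least $c_j$. Such a play is finite, as $c_j\ge1$. A strategy has hope at least $c$ iff each $j\in R$ is served by one of its plays. We derive pairs $(y,U)$, with $y\in X$ and $U\subseteq R$, by three rules.

- (a) Derive $(y,\emptyset)$ if $y\in\mathrm{Win}_p$.
- (b) Derive $(y,U)$ if $y\in T_p$ and stopping at $y$ serves all of $U$.
- (c) Derive $(y,U)$ from $(y_1,U_1),\dots,(y_e,U_e)$ if $y_1,\dots,y_e$ are all the successors of $y$ under one action and $U$ is the disjoint union of $U_1,\dots,U_e$.

A derivation of $(y,U)$ describes a strategy that keeps $p$ from $y$ and serves $U$, using $\kappa_p$ at rule (a). Conversely, given such a strategy, choose a serving play for each $j\in U$. If $U=\emptyset$, rule (a) applies by Lemma 1. If the strategy stops, rule (b) applies. Otherwise, split $U$ according to the first steps of the chosen plays, and apply rule (c) and induction on their greatest length. Hence $c$ is feasible with $\bot$ iff rule (b) gives $(x,R)$. It is feasible with an action iff rule (c) for that action gives $(x,R)$ from derivable pairs.

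In a smallest derivation, pairs with $U=\emptyset$ are leaves, and no pair repeats along a branch. Since $U$ can only shrink, branches have at most $(k+1)|X|$ nodes. Each $j\in R$ occurs along a single branch. So the derivation has polynomial size, and feasibility is in NP. Alternatively, all derivable pairs are found in at most $2^k|X|$ rounds. In each round we apply rule (c) by scanning the successors and recording which subsets of $R$ can be formed so far. This takes time $2^{O(k)}\|\mathcal P\|^{O(1)}$.

The vectors that are feasible with some move form a downward closed set. Its maximal elements are the maximal hopes of the strategies that keep $p$. Nondecreasing vectors are just reversed elements of $L$, so repeated increments find a maximal one with polynomially many tests. Any move with which it is feasible lies in $\mathrm{Best}(x,p)$. To obtain the whole set, enumerate all $|L|$ vectors $c$, and test each one and its increments. ∎

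## 7 Synthesis Technique

Algorithm 1 stores a vector $p$, its *promise*, and raises it whenever possible. Ties are broken in a fixed order.

> **Algorithm 1** (guarantee-adaptive execution)
>
> 1. Let $x$ be the initial position and $p=(0,\dots,0)$.
> 2. While $x\in\mathrm{Win}_{p'}$ for some increment $p'$ of $p$, set $p=p'$.
> 3. Make the move $\kappa_p(x)$. Unless it is $\bot$, update $x$ and go to Line 2.

**Lemma 5.** *Algorithm 1 is guarantee-adaptive and has $W(m,n)$ modes. Each execution requires solving $O(kmn)$ reachability games, each involving at most $k$ goal DFAs.*

*Proof.* The algorithm maintains $x\in\mathrm{Win}_p$. By Lemma 1, Line 2 ends with $p\in\mathrm{Max}(x)$. The promise only increases, so along any play it has a final value $p^*$. From then on the algorithm follows $\kappa_{p^*}$, and so it stops in $T_{p^*}$. This set is contained in $T_p$ for every earlier promise $p$. By (1), the algorithm keeps its current promise from every history it reaches, so it is guarantee-adaptive.

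Each $\mathrm{Max}(x)$ is an antichain. By Theorem 1, we can give its elements distinct numbers in $[W(m,n)]$. The mode is the number of the promise after Line 2. Together with the position, it determines the promise.

Finally, the promise takes at most $mn+1$ values in an execution, each with at most $k$ increments. ∎

*Proof of Theorem 3, existence and part 1.* In Line 3, play a move of $\mathrm{Best}(x,p)$ whenever the current state is not a sink. If this move is $\bot$, then $x\in T_p$. If it is an action, then all its successors lie in $\mathrm{Win}_p$. Every play stops or reaches a sink, where the algorithm is unchanged. So the argument of Lemma 5 shows that the strategy is guarantee-adaptive, with guarantee equal to its promise. At a sink every strategy has a single play, so its guarantee determines its hope. Thus the moves made at sinks also lie in $\mathrm{Best}(x,p)$. The time bounds follow from Lemma 4. ∎

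Without a finite horizon, the choice of promise can affect termination. We therefore make it part of a game.

*Proof of Theorem 2(1) and Theorem 4(1).* Lemma 5 gives the first claim of Theorem 2(1). For the rest, consider a game on pairs $(x,p)$ with $p\in\mathrm{Max}(x)$, in which the agent chooses the initial promise. At $(x,p)$, the agent chooses a move in $\mathrm{Best}(x,p)$, and wins if it is $\bot$. Otherwise the environment chooses a successor $y$, and the agent chooses $p'\in\mathrm{Max}(y)$ with $p'\ge p$. Such a $p'$ exists because $p\in D(y)$. In an infinite play, the promise and the level stabilize at some $p^*$ and $\ell$, and the agent wins iff $p^*_\ell=0$.

An adaptive strategy $\sigma$ wins this game with the promises $g(\sigma,h)$, by (1) and (2). Conversely, under a winning strategy every play $\pi$ with final promise $p^*$ has $\mathrm{tier}(\pi)\ge p^*_{\mathrm{lev}(\pi)}$. So all promises are kept. Being maximal, they equal the guarantees, and the strategy is adaptive.

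This is a Büchi game, whose accepting pairs are those with $p_{\mathrm{lev}(x)}=0$. If the agent wins, it wins positionally, and numbering each $\mathrm{Max}(x)$ gives $W(m,n)$ modes as before. For reachability goals, Lemmas 1 and 4 let us build and solve the game in time $(m+n)^{O(k)}\|\mathcal P\|^{O(1)}$.

For the space bound, fix $p$ and $\ell$, and consider the at most $|X|$ pairs with promise $p$ and level $\ell$. The plays that stay among these pairs forever are all won or all lost. Hence their winners are found by solving one reachability or safety game, once we know the positions at which the agent can leave for a winning pair. We find those positions by recursive calls, one for each $(p',\ell')$ strictly above $(p,\ell)$, reusing space. Each call increases $|p|+\ell$, so the depth is at most $mn+m$. By Lemma 4, each call needs polynomial space. ∎

## 8 Lower Bounds

By (2), a strategy can never withdraw a guarantee. By maximality, it must raise its guarantee whenever it can. Hence an environment that makes one improvement available at a time can dictate the guarantee of the agent. We use this to dictate an arbitrary nonzero vector of $L$, while the domain records only a running sum and the latest coordinate.

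### Memory

*Proof of Theorem 2(2).* The case $m=n=1$ is trivial, so assume $mn\ge2$. The domain consists of exits, the initial state, and two families of inner states.

The states $B(j,b)$, for $0\le j\le m$ and $0\le b\le mn$, let the agent distribute a budget of $b$ tiers among the first $j$ models.

- $B(0,b)$ has one action, with outcome $\langle1,n\rangle$.
- For $j\ge1$, $B(j,b)$ has an action for each $0\le i\le\min(n,b)$, with outcomes $\langle j,i\rangle$ and $B(j-1,b-i)$.

Lemma 2 and induction on $j$ give
$$D(B(j,b))=\{p\in L:\ p_1+\dots+p_j\le b\}.\tag{3}$$

The states $E(j,b,i)$, for $j\in[m]$, $0\le b\le(j-1)n$, and $0\le i\le n$, let the environment dictate coordinate $j$. Each has one action. Its outcomes are $B(j-1,b)$, the exit $\langle j,i\rangle$, and:

- if $j<m$, the exit $\langle j+1,0\rangle$ and all states $E(j+1,b+i,i')$ with $0\le i'\le i$;
- if $j=m$, the state $B(m,b+i)$.

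The initial state has one action, with outcomes $E(1,0,i)$ for $i\in[n]$. There are $O(m^2n^2)$ states, and every history with $2m+2$ steps ends in a sink.

We claim that
$$D(E(j,b,i))=\{p\in L:\ p_1+\dots+p_{j-1}\le b,\ \ p_j\le i,\ \ p_{j+1}=\dots=p_m=0\}.\tag{4}$$
The outcome $B(j-1,b)$ and the exits impose exactly these conditions. A vector that satisfies them has $p_1+\dots+p_j\le b+i$ and vanishes after coordinate $j$. So it belongs to $D(s')$ for every remaining outcome $s'$, by (3) if $j=m$ and by downward induction on $j$ otherwise. This proves (4).

Let $\sigma$ be guarantee-adaptive. By (4), $(1,0,\dots,0)\in D(s_0)$, so the initial guarantee of $\sigma$ is nonzero. By (2) and Lemma 2, $\sigma$ never stops in an inner state that it reaches.

Fix a nonzero $\lambda\in L$. Put $b_j=\lambda_1+\dots+\lambda_j$ and $\lambda^{(j)}=(\lambda_1,\dots,\lambda_j,0,\dots,0)$. Then $\mathcal H(\sigma)$ contains the history
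$$h_\lambda=s_0,\ E(1,b_0,\lambda_1),\ \dots,\ E(m,b_{m-1},\lambda_m),\ B(m,|\lambda|).$$
We show by induction on $j$ that the guarantee $g$ of $\sigma$ after $j$ steps of $h_\lambda$ is $\lambda^{(j)}$, for $j\in[m]$.

We have $g\ge\lambda^{(j-1)}$, trivially for $j=1$ and by (2) otherwise. By (4), the first $j-1$ coordinates of $g$ sum to at most $b_{j-1}$, so they equal those of $\lambda$. The other conditions in (4) now give $g\le\lambda^{(j)}$. But $\lambda^{(j)}$ itself satisfies the conditions in (4), and $g$ is maximal. Hence $g=\lambda^{(j)}$.

After the last step, (2) gives $g(\sigma,h_\lambda)\ge\lambda$, and (3) forces $g(\sigma,h_\lambda)=\lambda$.

The $W(m,n)$ histories $h_\lambda$ with $|\lambda|=\lfloor mn/2\rfloor$ all have the same position. Two histories with the same position and mode have the same guarantee. Since these guarantees are all different, so are the modes. ∎

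The histories $h_\lambda$ have equal length and contain only states of rank 0 and steps of level 1. So the bound remains valid if we add to the position any further automata that read only ranks and levels.

One might try to save memory by ignoring small improvements. Call $\sigma$ *$d$-tolerant* if there are no $h\in\mathcal H(\sigma)$ and strategy $\tau$ such that $g(\tau,h)\ge g(\sigma,h)$ and $g_j(\tau,h)>g_j(\sigma,h)+d$ for some $j$.

**Corollary 1.** *For $0\le d<n$, the worst-case number of modes needed by a $d$-tolerant strategy is exactly $W(m,n')$, where $n'=\lfloor n/(d+1)\rfloor$. In particular, for $m=n$, polynomially many modes suffice in all domains iff $d=\Omega(n)$.*

*Proof.* Apply Lemma 5 to the objectives whose indices are multiples of $d+1$. Guarantees for this goal are the original ones divided by $d+1$ and rounded down. A violation of $d$-tolerance would therefore violate guarantee-adaptivity.

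Conversely, take the domain of Theorem 2(2) for $m$ and $n'$, and multiply all ranks by $d+1$. Every strict improvement now exceeds $d$, so $d$-tolerant strategies are guarantee-adaptive for the original ranks.

The last claim follows from $\binom{n+n'}{n'}/(nn'+1)\le W(n,n')\le\binom{n+n'}{n'}$, since these bounds are polynomial in $n$ iff $n'$ is bounded. ∎

### Cooperation under a Finite Horizon

*Proof of Theorem 3(2).* Take a 3-CNF formula and list each clause twice. Let $q$ be the length of the list, and put $m=n=q$. For $U\subseteq[q]$, let
$$\mathrm{Out}(U)=\{\langle1,0\rangle\}\cup\{\langle j,j\rangle:j\in U\}.$$
Each variable has an inner state with one action per truth value. The outcomes of this action are $\mathrm{Out}(U)$, where $U$ indexes the clauses that the value satisfies. The initial state has an action *solve*, whose outcomes are the states of all variables. For each $j\in[q]$, it also has an action $\mathit{skip}_j$ with outcomes $\mathrm{Out}([q]\setminus\{j\})$.

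Every strategy has a play of level 1 and tier 0, so all initial guarantees are zero. For a strategy $\tau$, let $U(\tau)$ be the set of $j$ such that some finite play of $\tau$ ends in $\langle j,j\rangle$. Its initial hope is $c_j=\max(\{0\}\cup(U(\tau)\cap[j]))$. We have $c_j\le j$, with equality iff $j\in U(\tau)$. Hence initial hopes are ordered as the sets $U(\tau)$ are ordered by inclusion.

If the formula is satisfiable, then some strategy has $U(\tau)=[q]$, and every such strategy starts with *solve*. If it is unsatisfiable, then every strategy that starts with *solve* misses both copies of some clause. Its hope is then strictly below that of playing a suitable $\mathit{skip}_j$ and stopping.

Thus an adaptive strategy starts with *solve* iff the formula is satisfiable. Since $k=q$, both claims follow. ∎

### Existence

We now make the guarantee of the agent store an assignment that the domain does not record.

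*Proof of Theorem 4(2).* We reduce from the following problem. We are given a sentence $Q_1v_1\cdots Q_rv_r\,(K_1\wedge\dots\wedge K_q)$, whose variables range over $[N]$, with $N\ge2$. Each constraint is a list of partial assignments, and it holds if the assignment extends one of them. Quantified Boolean formulas are a special case, with $N=2$ and each clause listed by its literals. So is $r$-Clique, with existential quantifiers and, for each pair of variables, a list of all adjacent pairs of vertices.

**Encoding.** Put $m=2r$ and $n=2Nr+1$. *Block $t$* of a vector consists of coordinates $2t-1$ and $2t$. With $o_t=2N(r-t)$, define for $u\in[N]$
$$\mathrm{code}_t(u)=(o_t+N+u,\ o_t+N+1-u),\qquad\mathrm{code}_t(*)=(o_t+N+1,\ o_t+1).$$
The codes of distinct values are incomparable, and $\mathrm{code}_t(*)$ is strictly below each of them.

For a partial assignment $\mu$, let block $t$ of $p^\mu$ be $\mathrm{code}_t(\mu(v_t))$, or $\mathrm{code}_t(*)$ if $v_t$ is unassigned. The entries of block $t$ are decreasing and lie between $o_t+1$ and $o_t+2N$. Hence $p^\mu\in L$, and its entries lie in $[n-1]$. Moreover, $p^\mu\le p^\nu$ iff $\nu$ extends $\mu$.

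For $u\in[N]\cup\{*\}$ with $\mathrm{code}_t(u)=(i,i')$, let $\mathrm{test}(t,u)$ be the pair of exits $\langle2t-1,i\rangle$ and $\langle2t,i'\rangle$. By Lemma 2, these outcomes require block $t$ to be at most $\mathrm{code}_t(u)$.

**Domain.** The inner states are listed below. Each of their actions also has the outcome $\langle1,n\rangle$, which imposes no condition in Lemma 2.

- For $t\in[r]$, the state $C_t$ has an action for each $u\in[N]$, with outcomes $\mathrm{test}(t,u)$.
- *Stage* 0 consists of $s_0$. Stage $t\in[r]$ consists of one state $A_t$ if $Q_t=\exists$, and of states $A_t^u$ for $u\in[N]$ if $Q_t=\forall$. Stage $r+1$ has one state per constraint.
- A state of stage $t\le r$ has one action. Its outcomes are $C_1,\dots,C_r$, all states of stage $t+1$, and $\mathrm{test}(t',*)$ for all $t<t'\le r$. For $A_t^u$, they also include $\mathrm{test}(t,u)$.
- A constraint state has an action for each partial assignment $\nu$ in its list. Its outcomes are $C_1,\dots,C_r$ and $\mathrm{test}(t,\nu(v_t))$ for all $v_t$ assigned by $\nu$. The state also has an action *escape*, with outcomes $C_1,\dots,C_r$ and the trap $Z$.

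The domain has size polynomial in $N$ and the length of the sentence.

**Maximal guarantees.** Call $p\in L$ *valid* if each block $t$ is at most $\mathrm{code}_t(u)$ for some $u\in[N]$. The valid vectors form the set $\bigcap_tD(C_t)$, and they all belong to $D(Z)$ by Lemma 3. Because of *escape*, the set $D$ of a constraint state consists of exactly the valid vectors.

For a state of stage $t\le r$, the set $D$ consists of the valid vectors that pass the tests among its own outcomes. This follows by downward induction on $t$: such vectors also pass the tests of every state of stage $t+1\le r$, since $\mathrm{code}_{t+1}(*)\le\mathrm{code}_{t+1}(u)$ for all $u$. Therefore:

- at stage $t\le r$, the maximal vectors are the $p^\mu$ where $\mu$ assigns exactly $v_1,\dots,v_t$, with $\mu(v_t)=u$ at the state $A_t^u$;
- at a constraint state, they are the $p^\mu$ with $\mu$ total.

**If an adaptive strategy exists, the sentence is true.** Let $\sigma$ be adaptive. Its initial guarantee is $p^\emptyset\ne0$, so it never stops in an inner state that it reaches. Hence every path through the stages lies in $\mathcal H(\sigma)$. Along such a path the guarantees encode assignments, and by (2) each extends the previous one.

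A universal variable receives the value chosen by the environment. An existential variable receives a value determined by the history, that is, by the earlier universal values. This defines a strategy for the existential player of the sentence.

Let $\mu$ be a resulting total assignment. At every constraint state that follows, the guarantee is still $p^\mu$. By Lemma 3, $\sigma$ does not play *escape* there, so it plays some listed $\nu$. By Lemma 2, $\mathrm{code}_t(\mu(v_t))\le\mathrm{code}_t(\nu(v_t))$ for each $v_t$ assigned by $\nu$. Thus $\mu$ extends $\nu$, and every constraint holds.

**If the sentence is true, an adaptive strategy exists.** Let $\sigma$ play the only action at stages $0,\dots,r$. On entering stage $t\in[r]$, it extends its current assignment $\mu$ to $v_t$. It uses the value $u$ at $A_t^u$, and the value given by a winning strategy of the existential player at $A_t$. At a constraint state, it plays a listed $\nu$ that $\mu$ extends. At $C_t$, it plays $\mu(v_t)$, or 1 if $v_t$ is unassigned. At exits, it stops.

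Whenever $\sigma$ reaches an exit $\langle j,i\rangle$, the current assignment satisfies $p^\mu_j\le i$. Since assignments only grow, $\sigma$ keeps the current $p^\mu$ from every state of every stage, and this vector is maximal there.

At $C_t$, playing $u$ guarantees $(n,\dots,n,i,i',\dots,i')$, where block $t$ is $(i,i')=\mathrm{code}_t(u)$. This is the greatest vector of $L$ with that block. It is maximal in $D(C_t)$ because the codes of distinct values are incomparable.

At every inner state, the outcome $\langle1,n\rangle$ gives $\sigma$ the greatest possible hope, $(n,\dots,n)$. At exits, stopping maximizes both guarantee and hope. Hence $\sigma$ is adaptive.

This proves PSPACE-hardness. Since $m=2r$, the reduction from $r$-Clique gives the bound under ETH.

**The first move.** Given a quantified Boolean formula, write both it and its negation in prenex CNF, with the same number of variables. Build the two domains. Add a new initial state with two actions, each leading to $\langle1,n\rangle$ and to one of the two old initial states. Both old initial states have $p^\emptyset$ as their only maximal vector, and so does the new one. By the two directions above, an adaptive strategy exists, and its first action must select the true sentence. ∎

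The trap relies on an infinite play. It can be avoided if we strengthen Definition 4 so that $\sigma$ itself must have maximal hope among the strategies with its guarantee, as Brenguier et al. (2016) require for one model.

**Corollary 2.** *Under this stronger definition, the lower bounds of Theorem 4(2) hold in finite-horizon domains.*

*Proof.* Put $n=2Nr+2$ and replace the trap by two inner states, with exactly the following outcomes. The state $Z$ has one action, with outcomes $\langle1,n-2\rangle$ and $Z'$. The state $Z'$ has one action with outcome $\langle1,n-1\rangle$, and another with outcomes $\langle1,n-2\rangle$ and $\langle1,n\rangle$.

Then $D(Z)=\{p\in L:p_1\le n-2\}$, which contains all valid vectors. A guarantee-adaptive strategy must take the first action at $Z'$, so its hope at $Z$ is $n-1$ in every model. The second action gives the same guarantee at $Z$, with hope $n$. Hence no strategy that meets the stronger definition reaches $Z$.

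These two facts replace Lemma 3 in the preceding proof, and the strategy built there for a true sentence already meets the stronger definition. ∎

## 9 Conclusion and Future Work

In this paper, we determined the cost of extending adaptive synthesis for multi-tier goals to a chain of environment models. Keeping the guarantees maximal is always possible and requires polynomially many games per execution. In the worst case it takes exactly $W(m,n)$ modes, so selecting precomputed strategies by position no longer suffices. Exploiting cooperation as well is hard already for reachability goals in explicit domains, although there it remains polynomial when either hierarchy has bounded length.

Our results assume that the models are totally ordered and that a refuted model stays refuted. It would be interesting to find the exact costs for partially ordered models with fairness (Ciolek et al. 2020), and for agents that may return to a more optimistic model (D'Ippolito et al. 2014). In the latter setting guarantees need not increase along a play, so our termination argument does not apply.
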